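# Optimal Uniform Convergence Rate of a Penalty-Function Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luenberger proved that cycles of $m+1$ conjugate-gradient steps, applied to a quadratic penalty function with $m$ constraints, have an asymptotic rate independent of the penalty coefficient $\mu$. His theorem describes only the tail of the iteration. With one curved constraint, the number of cycles preceding the tail can be of order $\mu^{1/3}$.

In this paper, a modified scheme is given whose entire cost is bounded on a neighborhood independent of $\mu$. It uses only gradients of the penalty function. Near a regular solution satisfying the second-order sufficiency condition, and for data with three bounded derivatives, it attains an accuracy $\epsilon\ge 1/\mu$ with

$$\frac{\log(1/\epsilon)}{\log(1/\rho)}+O\left(\Big[m+\frac{m\log\log\mu}{\log(m+1)}\Big]\log\log\frac1\epsilon\right)$$

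evaluations. Here $\rho$ is the conjugate-gradient ratio for the Hessian of the Lagrangian on the tangent subspace. For small $\epsilon$, and for sufficiently large $\mu$ and dimension, a matching lower bound holds for every deterministic method that sees only the penalty function and its gradient. The first term is exact, and the second is exact up to a constant factor.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$

where $x\in E^n$, $h(x)\in E^m$, and $1\le m<n$, and with its approximation by the unconstrained problem

$$\text{minimize } P(x)=f(x)+\mu\|h(x)\|^2 . \tag{2}$$

No convexity is assumed. The appeal of (2) is that it can be handed to a routine that knows nothing about the constraints. We ask how many evaluations of $\nabla P$ such a routine needs when $\mu$ is large.

Suppose that the Hessian of the Lagrangian, restricted to the tangent subspace at the solution, has its eigenvalues in $[\alpha,\beta]$. Luenberger (Ref. 1, Theorem 5.1 and Corollary 5.1) showed that a cycle of $m+1$ conjugate-gradient steps on the local quadratic model of $P$ eventually reduces the error by essentially the factor $(\beta-\alpha)/(\beta+\alpha)$. It is now classical that this asymptotic estimate can be improved. Polynomial bounds for isolated eigenvalues (Ref. 2), used within an inexact Newton method (Ref. 3), give essentially the factor

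$$\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}$$

per step. Both statements, however, apply in a region that shrinks as $\mu$ grows, and neither bounds the cost of reaching that region.

Later work on widely separated eigenvalues does not remove this restriction. The bounds of Kelner et al. (Ref. 4) are polylogarithmic in the separation, but they concern convex functions whose scales belong to fixed orthogonal subspaces. The bounds for spectral preconditioning (Ref. 5) allow nonconvex functions, but they contain the Lipschitz constant of the Hessian, which for (2) is of order $\mu$. Recent worst-case analysis of the penalty method (Ref. 6) is directed at approximate first-order points. When $f$ and $h$ are available separately, multiplier methods (Ref. 7) and structured Newton steps (Ref. 8) avoid the difficulty, but these are no longer methods for $P$ alone.

In Sections 2–5, we construct a scheme that attains the factor $\rho$ per gradient evaluation, up to an error $O(1/\mu)$, from a neighborhood independent of $\mu$, $m$, and $n$. The constraints and the penalty add only $O(W\log\log(1/\epsilon))$ evaluations, where

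$$W=m+\frac{m\log\log\mu}{\log(m+1)} . \tag{3}$$

The scheme needs to know only $m$, $\mu$, and $\epsilon$. It alternates a long step with a restoration, as gradient-restoration methods do (Ref. 9), but the restoration is performed without access to $h$. The divisor $\log(m+1)$ comes from reusing derivative information in the manner of Shamanskii and Brent (Refs. 10–11).

In Section 6, we prove that the leading term and the order of the additional term are simultaneously optimal among deterministic methods, when $1/\mu\le\epsilon\le\epsilon_0$ and $\mu$ and $n$ are sufficiently large. Thus the cost cannot be made entirely independent of $\mu$. We also show that the additional cost becomes multiplicative if the bound on the third derivative is dropped. Section 7 exhibits the $\mu^{1/3}$ transient of the original scheme. Throughout, arithmetic is exact and only evaluations are counted.

## 2. Properties of the Lagrangian

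Gradients are column vectors, a prime denotes transposition, and $J(x)$ is the $m\times n$ Jacobian of $h$. Let $L(x,\lambda)$ be the Hessian in $x$ of the Lagrangian $f+\lambda'h$. With $\lambda(x)=2\mu h(x)$, the gradient and Hessian of $P$ are

$$g(x)=\nabla f(x)+J(x)'\lambda(x),\qquad A(x)=L(x,\lambda(x))+2\mu J(x)'J(x).$$

Fix constants $0<\alpha<\beta$, $\sigma>0$, and $M$. Let $D$ be the open unit ball about the starting point $x_0$. Our standing assumptions are the following.

**(A1)** The functions $f$ and $h$ are $C^3$ on $D$. Their derivatives of orders one, two, and three have norm at most $M$ as multilinear maps.

**(A2)** There are $x^*$ and $\lambda^*$ such that $\|x^*-x_0\|\le r$, $h(x^*)=0$, and $\nabla f(x^*)+J(x^*)'\lambda^*=0$. Moreover, $\|J(x^*)'w\|\ge\sigma\|w\|$ for all $w$.

**(A3)** $\alpha I\le L(x^*,\lambda^*)\le\beta I$ on $\ker J(x^*)$.

The radius $r$ is a sufficiently small constant, and $\mu\ge\mu_0$ for a sufficiently large constant $\mu_0$. Unless otherwise stated, all constants, including $c$, $C$, $r$, $\mu_0$, $\epsilon_0$, and those in $O(\cdot)$, depend only on $\alpha,\beta,\sigma,M$.

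The first assertion below is classical (see Refs. 7–8). The point of the second is that it holds on a fixed ball, although $\lambda(x)$ may be of order $\mu$ there.

**Theorem 2.1.** There is a ball $U$ about $x^*$, of constant radius, in which $P$ has exactly one stationary point $x_\mu$. With $\lambda_\mu=\lambda(x_\mu)$, we have $\|x_\mu-x^*\|+\|\lambda_\mu-\lambda^*\|\le C/\mu$. Furthermore,

$$\|x-x_\mu\|+\|\lambda(x)-\lambda_\mu\|\le C\|g(x)\|,\qquad x\in U. \tag{4}$$

**Proof.** Define

$$F(x,\lambda)=\begin{bmatrix}\nabla f(x)+J(x)'\lambda\\ h(x)-\lambda/(2\mu)\end{bmatrix},\qquad Z=\begin{bmatrix}L(x^*,\lambda^*)&J(x^*)'\\ J(x^*)&0\end{bmatrix}.$$

We have $\|\lambda^*\|\le M/\sigma$. Also $\|Z^{-1}\|\le C$. Indeed, in the system $Z(d,\nu)=(a,b)$, the second equation bounds the normal part of $d$. The tangential part of the first equation then bounds the rest of $d$, by (A3), and its normal part bounds $\nu$.

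For bounded $\lambda$, the Jacobian of $F$ satisfies

$$\nabla F(x,\lambda)=Z+O(\|x-x^*\|+\|\lambda-\lambda^*\|+1/\mu). \tag{5}$$

Since $F(x^*,\lambda^*)=O(1/\mu)$, the map $I-Z^{-1}F$ is a contraction of a ball of radius $C/\mu$ about $(x^*,\lambda^*)$ into itself. Its fixed point is $(x_\mu,\lambda_\mu)$.

Let $U$ have radius $r_1$. Because $F$ is affine in $\lambda$, for $x\in U$ and arbitrary $\lambda$ we have

$$F(x,\lambda)=F(x,\lambda_\mu)+\begin{bmatrix}J(x)'\\-I/(2\mu)\end{bmatrix}(\lambda-\lambda_\mu)=Z\zeta+O\big((r_1+1/\mu)\|\zeta\|\big),$$

where $\zeta=(x-x_\mu,\lambda-\lambda_\mu)$. Thus $\|\zeta\|\le C\|F(x,\lambda)\|$ if $r_1$ is small. Since $F(x,\lambda(x))=(g(x),0)$, this gives (4), and uniqueness follows. ∎

We take $r<r_1\le\min\{1/8,\sigma/(2M)\}$, so that the singular values of $J$ are at least $\sigma/2$ on $U$.

## 3. Eigenvalue Distribution

The limiting spectrum of $A(x_\mu)$ is described in Refs. 1 and 12. We need a quantitative version that is valid wherever the gradient is small.

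**Theorem 3.1.** Let $x\in U$ and $\|g(x)\|\le1$, and put $\omega=\|g(x)\|+1/\mu$. Then every eigenvalue of $A(x)$ is at least $\alpha-C\omega$, and at most $m$ eigenvalues exceed $\beta+C\omega$.

**Proof.** By Theorem 2.1, $L(x,\lambda(x))$ and $J(x)$ differ from $L(x^*,\lambda^*)$ and $J(x^*)$ by $O(\omega)$. Let $v$ be a unit vector, and put $s=\|J(x)v\|$. The component of $v$ orthogonal to $\ker J(x^*)$ is $O(s+\omega)$. Hence

$$\alpha-C(s+\omega)+2\mu s^2\le v'A(x)v\le\beta+C(s+\omega)+2\mu s^2 .$$

The first claim follows from $2\mu s^2-Cs\ge-C^2/(8\mu)$. The second follows from the minimax principle, since $s=0$ on a subspace of codimension $m$. ∎

In particular, $x_\mu$ is a strict local minimizer of $P$.

## 4. Procedures for Quadratic Problems

In this section, $B$ is a symmetric matrix that is available only through products with vectors. The first lemma is the standard estimate for isolated eigenvalues (Ref. 2), in its minimum-residual form.

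**Lemma 4.1.** Let $0<a<b$. Suppose that $B\ge aI$ and that at most $m$ eigenvalues of $B$ exceed $b$. For $k\ge m$, let $d$ minimize $\|w+Bd\|$ over the span of $w,Bw,\dots,B^{k-1}w$; this requires $k$ products. Then

$$\|w+Bd\|\le2\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{k-m}\|w\|.$$

**Proof.** Take the Chebyshev polynomial of degree $k-m$ for $[a,b]$, normalized to equal $1$ at $t=0$. Multiply it by $1-t/\theta$ for each eigenvalue $\theta>b$. The product vanishes at those eigenvalues, and the extra factors lie in $[0,1]$ on $[a,b]$. ∎

The second procedure solves a succession of systems in the directions of the large eigenvalues only. It pays for finding those directions just once.

Given a tolerance $\tau>0$, the procedure maintains a subspace $V$, initially zero, together with an orthonormal basis of $V$ and the image of this basis under $B$. Enlarging $V$ by one vector costs one product. Let $\Pi$ be the orthogonal projection onto $V$. A *call* with a vector $w$ consists of three steps.

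1. Add $w$ to $V$.
2. While $\|(I-\Pi)B\Pi\|>\tau$, choose a unit vector $u\in V$ attaining this norm, and add $Bu$ to $V$.
3. Write $w=\sum w_i$, where the $w_i$ lie in the eigenspaces of $\Pi B|_V$, with eigenvalues $\theta_i$. Return $d=-\sum_{\theta_i>2\tau}w_i/\theta_i$.

The subspace is retained from one call to the next.

**Lemma 4.2.** Let $K$ be positive-semidefinite of rank $m$, with nonzero eigenvalues in $[a,b]$, $a>0$. Let $\|B-K\|\le C_0\eta$ and $\tau=\sqrt\eta$. If $\eta$ is sufficiently small, then every call returns a vector $d$ with

$$\|d\|\le C\|w\|,\qquad\|B(w+Bd)\|\le C\tau\|w\|,$$

and the first $q$ calls use at most $q+3m$ products. The constants depend only on $a,b,C_0$.

**Proof.** After step 2, each $\theta_i$ is within $\tau$ of the spectrum of $B$, and hence within $2\tau$ of that of $K$. Thus either $|\theta_i|\le2\tau$ or $\theta_i\ge a/2$, and so $\|d\|\le2\|w\|/a$. Let $\bar w$ be the sum of the $w_i$ with $|\theta_i|\le2\tau$. Then

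$$w+Bd=\bar w+(I-\Pi)Bd,\qquad\|B\bar w\|\le3\tau\|w\|,\qquad\|(I-\Pi)Bd\|\le\tau\|d\|.$$

This proves the second estimate.

Suppose that step 2 enlarges $V$ a total of $3m$ times. Let $u_1,\dots,u_{3m}$ be the vectors chosen, and let $v_1,\dots,v_{3m}$ be the resulting orthonormal basis vectors. Once $Bu_j$ has been added, $u_j$ lies in the kernel of every later matrix $(I-\Pi)B\Pi$. Hence the $u_j$ are orthonormal as well.

The matrix $[v_i'Bu_j]$ is triangular, with diagonal entries larger than $\tau$ in modulus. Its singular values are dominated by those of $B$. These are at most $b+1$, and at most $m$ of them exceed $C_0\eta$. Taking determinants, we obtain

$$\eta^{3m/2}<(b+1)^m(C_0\eta)^{2m}.$$

This is false when $(b+1)C_0^2\sqrt\eta\le1$. ∎

Finally, products with the Hessian can be replaced by differences of gradients. As in the theory of inexact Krylov methods (Ref. 13), we charge the errors to a perturbation of the matrix.

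**Lemma 4.3.** Suppose that $g(x)$ is known, that $\|h(x)\|\le1$, and that the bounds in (A1) hold within distance $t\le1/2$ of $x$. Then an adaptive sequence of requests for products with $A(x)$ can be answered with at most one evaluation of $g$ per request. At every stage, the answers given so far are exact products with one symmetric matrix $\tilde A$ satisfying $\|\tilde A-A(x)\|\le C\mu t$.

**Proof.** By linearity, we may assume that the requests $v_1,v_2,\dots$ are orthonormal. Put $w_j=(j/t)[g(x+tv_j/j)-g(x)]$. The third derivative of $P$ is $O(\mu)$, so $\|w_j-A(x)v_j\|\le C\mu t/j$. Answer the $j$th request with

$$w_j+\sum_{i<j}(w_i'v_j-w_j'v_i)v_i .$$

After $k$ requests, complete $v_1,\dots,v_k$ to an orthonormal basis. Define the symmetric matrix $\tilde A$ by $v_i'\tilde Av_j=v_i'w_j$ for $j\le k$, $i\ge j$, and by $v_i'\tilde Av_j=v_i'A(x)v_j$ for $i,j>k$. The answers are then $\tilde Av_j$. The squared Frobenius norm of $\tilde A-A(x)$ is at most $2\sum_j(C\mu t/j)^2$. ∎

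We call $\tilde A$ the *difference Hessian at $x$ with increment $t$*. It depends on the requests. This is harmless, because Lemmas 4.1 and 4.2 will apply to every symmetric matrix within the stated distance of $A(x)$.

## 5. Accelerated Gradient Method for the Penalty Function

Put

$$G=g/(2\mu)=J'h+\nabla f/(2\mu),\qquad K=J'J.$$

The *restoration* $R(z)$ of a point $z$ is computed in rounds, the first of which begins at $z$. A round beginning at $\bar x$ sets

$$\eta=\max\{\|G(\bar x)\|,1/\mu\},\qquad\tau=\sqrt\eta,\qquad B=\tilde A/(2\mu),\qquad V=\{0\},$$

where $\tilde A$ is the difference Hessian at $\bar x$ with increment $\eta$. It then takes $4(m+1)$ steps $x^+=x+d$, where $d$ is returned by a call with $w=G(x)$. The whole restoration stops, and returns $x^+$, as soon as a step satisfies

$$\|G(x^+)\|\le\|G(z)\|/\mu\qquad\text{or}\qquad\|G(x^+)\|>\eta^{1/4}\|G(x)\|. \tag{6}$$

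The following lemma does not use (A2) or (A3).

**Lemma 5.1.** Suppose that the bounds in (A1) hold within distance $1/2$ of $z$, that the singular values of $J(z)$ are at least $\sigma/2$, and that $\|h(z)\|$ is below a sufficiently small constant. Put $\eta_0=\max\{\|G(z)\|,1/\mu\}$. Then $\hat x=R(z)$ is found with $O(W)$ evaluations, and $\|\hat x-z\|\le C\|G(z)\|$. Moreover,

$$\|g(\hat x)\|\le2\|G(z)\|\qquad\text{or}\qquad\|J(\hat x)g(\hat x)\|\le C\eta_0^{1/4}\|g(\hat x)\|. \tag{7}$$

**Proof.** On a ball of constant radius about $z$, the singular values of $J$ lie in $[\sigma/4,M]$. On this ball,

$$\|h\|\le C(\|G\|+1/\mu),\qquad\nabla G=K+O(\|h\|+1/\mu). \tag{8}$$

The number $\eta_0=O(\|h(z)\|+1/\mu)$ is small. Every step other than the last reduces $\|G\|$ by a factor of at most $\eta^{1/4}\le1/2$, and so $\eta\le\eta_0$ in every round.

As long as the iterates remain in the ball, (8) and Lemma 4.3 give $B=K(\bar x)+O(\eta)$. Lemma 4.2 therefore applies, and $\|d\|\le C\|G(x)\|$. Summing a geometric series, we find that the total displacement is $O(\|G(z)\|)$. By induction, the iterates do remain in the ball. Likewise, the displacement within a round is $O(\eta)$.

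Within distance $O(\eta)$ of $\bar x$, (8) shows that both $\nabla G$ and $K$ equal $B+O(\eta)$. Hence $G(x^+)=G(x)+Bd+O(\eta\|G(x)\|)$, and Lemma 4.2 gives

$$\|J(x^+)G(x^+)\|\le C\|K(x^+)G(x^+)\|\le C\sqrt\eta\,\|G(x)\|.$$

Thus the second alternative in (6) implies the second in (7). The first alternatives are identical.

A round costs at most $8(m+1)+3m$ evaluations. A round completed without stopping reduces $\|G\|$ by a factor of at most $\eta^{m+1}$, so the next value of $\eta$ is at most $\max\{\eta^{m+2},1/\mu\}$. After $\lceil\log\log\mu/\log(m+2)\rceil$ such rounds, $\eta=1/\mu$. A round with $\eta=1/\mu$ stops within four steps. ∎

The gradient at distance $\delta$ from $x_\mu$ can be of order $\mu\delta$. Restoration removes the factor $\mu$.

**Lemma 5.2.** If $\delta=\|z-x_\mu\|$ is below a sufficiently small constant, then $\hat x=R(z)$ lies in $U$ and $\|g(\hat x)\|\le C\delta$.

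**Proof.** We have $h(z)=O(\delta+1/\mu)$. Also $G(z)=O(\delta)$, because $G(x_\mu)=0$ and $\nabla G$ is bounded. By Lemma 5.1, $\hat x-x_\mu=O(\delta)$, and the first case of (7) gives the result at once.

In the second case, the component of $g(\hat x)$ orthogonal to $\ker J(\hat x)$ has norm at most $\|g(\hat x)\|/2$. The component in $\ker J(\hat x)$ is also that of $\nabla f(\hat x)+J(\hat x)'\lambda_\mu$. This vector is $O(\delta)$, since the same expression vanishes at $x_\mu$ and $\lambda_\mu$ is bounded. ∎

We next define the long step. Let $x\in U$, $e=\|g(x)\|$, and $e^2\le\xi<e$. Let $\tilde A$ be the difference Hessian at $x$ with increment $e/\mu$. Run the procedure of Lemma 4.1 until $\|g(x)+\tilde Ad\|\le\xi$, and denote the result by $d(x,\xi)$.

**Lemma 5.3.** If $e$ is below a sufficiently small constant, then $\|x+d(x,\xi)-x_\mu\|\le C\xi$. The number of evaluations is at most

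$$m+C+(1+C/\mu)\frac{\log(e/\xi)}{\log(1/\rho)} .$$

**Proof.** We have $\tilde A=A(x)+O(e)$. By Theorem 3.1, Lemma 4.1 applies with $a$ and $b$ within $O(e+1/\mu)$ of $\alpha$ and $\beta$. The number of products is therefore at most

$$m+1+(1+Ce+C/\mu)\frac{\log(2e/\xi)}{\log(1/\rho)}.$$

This gives the stated count, since $e\log(2e/\xi)\le e\log(2/e)\le1$.

Since $\tilde A\ge(\alpha/2)I$, we have $d=O(e)$, and so $g(x)+A(x)d=O(\xi)$. Put $\nu=2\mu J(x)d$. With $F$ and $\nabla F$ evaluated at $(x,\lambda(x))$, direct calculation gives

$$F+\nabla F\cdot(d,\nu)=(g(x)+A(x)d,\,0)=O(\xi).$$

On the other hand, Taylor's theorem and (4) give

$$F+\nabla F\cdot(x_\mu-x,\ \lambda_\mu-\lambda(x))=O(e^2).$$

The constant here is independent of $\mu$, because the second derivatives of $F$ do not involve $\mu$ and the multipliers concerned are bounded. By (4) and (5), $\nabla F$ has a bounded inverse. Subtracting the two relations completes the proof. ∎

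The complete scheme starts with $x_1=R(x_0)$. At $x_k$, it computes $e_k=\|g(x_k)\|$ and stops if $e_k\le\epsilon$. Otherwise, it sets

$$\xi_k=\max\{e_k^2,\ \epsilon/\log(1/\epsilon)\},\qquad x_{k+1}=R\big(x_k+d(x_k,\xi_k)\big). \tag{9}$$

**Theorem 5.1.** There are positive constants $r,\mu_0,\epsilon_0,C$, depending only on $\alpha,\beta,\sigma,M$, with the following property. If (A1)–(A3) hold, $\mu\ge\mu_0$, and $0<\epsilon\le\epsilon_0$, then scheme (9) stops after at most

$$\Big(1+\frac C\mu\Big)\frac{\log(1/\epsilon)}{\log(1/\rho)}+CW\log\log\frac1\epsilon \tag{10}$$

evaluations of $\nabla P$. The final point $x$ satisfies

$$\|\nabla P(x)\|\le\epsilon,\qquad\|x-x_\mu\|+\|\lambda(x)-\lambda_\mu\|\le C\epsilon .$$

**Proof.** Lemma 5.2 gives $x_1\in U$ and $e_1\le C(r+1/\mu)$. If $x_k\in U$ and $e_k$ is small, Lemmas 5.2 and 5.3 give $x_{k+1}\in U$ and $e_{k+1}\le C_1\xi_k$, with a constant $C_1\ge2$. Choose $r$ and $\mu_0$ so that $e_1$ is small enough for these lemmas and $e_1\le C_1^{-2}$. Choose $\epsilon_0$ so that $\log(1/\epsilon_0)\ge 2C_1$.

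If $\xi_k=\epsilon/\log(1/\epsilon)$, then $e_{k+1}\le\epsilon$ and the scheme stops. Otherwise, $e_{k+1}\le e_k^{3/2}$. The number $q$ of cycles is therefore $O(\log\log(1/\epsilon))$, and the restorations cost $O(W\log\log(1/\epsilon))$ in all. If $q\ge1$, then

$$\sum_{k=1}^q\log\frac{e_k}{\xi_k}\le\sum_{k<q}\log\frac{C_1e_k}{e_{k+1}}+\log\frac{e_q\log(1/\epsilon)}{\epsilon}\le\log\frac1\epsilon+\log\log\frac1\epsilon+q\log C_1 .$$

Summing the counts of Lemma 5.3 gives (10). The last assertion is (4). ∎

The starting point may be remote if no other stationary point intervenes.

**Corollary 5.1.** Let $f$ and $h$ be $C^3$ on $E^n$, and let $x_0$ be feasible. Suppose that the set $\Omega=\{x:h(x)=0,\ f(x)\le f(x_0)+1\}$ is compact and that $J$ has rank $m$ on $\Omega$. Suppose also that $x^*$ is the only point of $\Omega$ satisfying the first-order conditions for (1), and that (A3) holds. Then the conclusion of Theorem 5.1 holds for scheme (9) preceded by the loop below. The two parameters of the loop and the constants now depend on $f,h,x_0,\alpha,\beta$, but not on $\mu$ or $\epsilon$.

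**Proof.** Let $\Omega'$ be a closed $\delta$-neighborhood of $\Omega$ on which $J$ has rank $m$. Choose $\sigma$ valid on $\Omega'$ and $M$ valid within distance $1$ of $\Omega'$. By compactness, there is $\omega>0$ such that every $x\in\Omega'$ with $\|h(x)\|\le\omega$ and $f(x)\le f(x_0)+1$ has two properties. It lies within $\delta/2$ of $\Omega$, and it lies within $r$ of $x^*$ if the projection of $\nabla f(x)$ on $\ker J(x)$ has norm at most $\omega$. This projection is also that of $g(x)$.

Fix a small $t>0$, and let $\mu\ge t^{-2}$. The loop sets $x=R(x_0)$ and, while $\|g(x)\|>\omega$, replaces $x$ by $R(x-tg(x))$.

Suppose that $x=R(z)$ with $z\in\Omega'$ and $\|h(z)\|\le t$, as is the case initially. Then $G(z)$, $x-z$, and $h(x)$ are $O(t)$. If $\|g(x)\|>\omega$, the second case of (7) must hold. It gives, in turn,

$$\|g(x)\|\le2M,\qquad\lambda(x)=O(1),\qquad h(x)=O(1/\mu),\qquad J(x)g(x)=O(t^{1/4}).$$

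For $z^+=x-tg(x)$, it follows that $h(z^+)$ and $R(z^+)-z^+$ are $O(t^{5/4})$. In particular, $\|h(z^+)\|\le t$. Since $\nabla f'g=\|g\|^2-\lambda'Jg$, we obtain

$$f(R(z^+))\le f(x)-t\omega^2+Ct^{5/4}\le f(x)-t\omega^2/2 .$$

Also $f(R(x_0))\le f(x_0)+1$. By induction, the restored points stay within $\delta/2$ of $\Omega$, and the points $z^+$ stay in $\Omega'$. Since $f$ is bounded on $\Omega'$, the loop ends after a number of passes bounded independently of $\mu$. It costs $O(W)$ evaluations and ends within $r$ of $x^*$, where Theorem 5.1 applies. ∎

## 6. Lower Bound

A *method* will mean a deterministic rule that knows $\alpha,\beta,\sigma,M,m,n,\mu,\epsilon$, evaluates $P$ and $\nabla P$ at adaptively chosen points of $D$, and returns a point. We assume that $\sigma\le1/2$ and $M\ge\beta+2$, which can always be arranged by enlarging the class. We take $r$ from Theorem 5.1.

**Theorem 6.1.** There are positive constants $c,C,\epsilon_0$, and a threshold $\mu_1$ that also depends on $m$, with the following property. Let $\mu\ge\mu_1$, $1/\mu\le\epsilon\le\epsilon_0$, and $n\ge m+C\log\mu$. Suppose that a method returns a point within $\epsilon$ of $x_\mu$ for every problem satisfying (A1)–(A3). Then, on some such problem, it makes at least

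$$\frac{\log(1/\epsilon)}{\log(1/\rho)}+cW\log\log\frac1\epsilon \tag{11}$$

evaluations.

The proof uses the resisting-oracle argument of Ref. 14, the tridiagonal quadratic of Ref. 15, and a chain of smooth switches as in Ref. 16. A doubly logarithmic lower bound for second-order methods appears in Ref. 17. The additional device here is to make $f$ invisible outside a thin tube about the constraint surface. Evaluations spent in finding the tube then reveal nothing about $f$, so that the two terms of (11) add.

**Proof.** Take $x_0=0$, and write $x=(y,v)\in E^m\times E^{n-m}$. Fix a smooth nondecreasing function $s$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For a scalar or vector $w$, put $b(w)=1-s(\|w\|)$.

*Step 1: Parameters.* Put

$$p=\lceil m/2\rceil,\qquad\nu=\Big\lfloor\frac{\log\log\mu}{3\log(5p)}\Big\rfloor,\qquad T=p\nu,$$

$$\delta_0=\exp(-\sqrt{\log\mu}),\qquad\delta_{k+1}=\delta_k^{5p},\qquad\omega=\mu^{-1/5}.$$

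Let $\ell_1$ be a small positive constant, and let $\ell_{j+1}=\ell_j^3$. Let $S$ and $Q$ be the largest integers such that

$$\ell_{S+1}\ge\max\{2\epsilon,\sqrt{\delta_0}\},\qquad\ell_1\rho^Q\ge2\epsilon,$$

and put $N=ST+Q$. Since $\epsilon\ge1/\mu$, for small $\epsilon_0$ and large $\mu_1$ we have

$$c\log\log(1/\epsilon)\le S\le\log\log\mu,\qquad T\ge cW,\qquad Q\ge\frac{\log(1/\epsilon)}{\log(1/\rho)}-C.$$

Thus $N-1$ is at least (11), with a suitable $c$. For large $\mu_1$, we also have $N\le C\log\mu$ and

$$\delta_\nu\ge\exp\big(-(\log\mu)^{5/6}\big)\ge\omega,\qquad4N^{T+1}\le\delta_0^{-1/2}. \tag{12}$$

The last inequality holds because $T\log N=O(m(\log\log\mu)^2)$. We may assume that $n-m\ge2N+1$.

*Step 2: The objective.* Let $u_1,\dots,u_{S+1},z_1,\dots,z_Q$ be the coordinates of $v$ along orthonormal directions to be chosen later. Define

$$\begin{aligned}f={}&\frac\alpha2\|v\|^2+\frac{\beta-\alpha}8\Big[(z_1-\ell_1)^2+\sum_{i<Q}(z_{i+1}-z_i)^2+(1-\rho)z_Q^2\Big]\\&-\alpha\ell_1u_1-\alpha\sum_{j=1}^S\ell_{j+1}u_{j+1}\,b(u_{j+1}/\ell_j)\,s(u_j/\ell_j).\end{aligned}\tag{13}$$

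The Hessian in $v$ of the first line has its spectrum in $[\alpha,\beta]$. The $i$th derivative of the $j$th term of the last sum is $O(\ell_{j+1}\ell_j^{1-i})$, so the first three derivatives of that sum are $O(\ell_1)$. Hence $f$ satisfies (A1) and is strongly convex in $v$.

Using $\rho+1/\rho=2(\beta+\alpha)/(\beta-\alpha)$, one checks that $\nabla f$ vanishes at the point $v^*$ with $u_j=\ell_j$, $z_i=\ell_1\rho^i$, and all remaining coordinates zero. We have $\|v^*\|=O(\ell_1)$. Near $v^*$, the second line of (13) is linear.

*Step 3: The constraints.* Starting from $H=y$, make the following correction for $j=1,\dots,S$ and, within each $j$, for $k=0,\dots,\nu-1$:

$$H\leftarrow H-t_j\,\psi(H),\qquad t_j=s\Big(\frac{u_j-a_j}{\gamma_j}\Big),\qquad\psi(w)=\delta^3\,b(w/\delta)\,(\delta q_1+Xw). \tag{14}$$

Here $\delta=\delta_k$ and $X=\sum_{i<p}q_{i+1}q_i'$. The orthonormal vectors $q_1,\dots,q_p\in E^m$ are chosen anew for each correction. The numbers $a_j$ and $\gamma_j$ will satisfy

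$$a_j\ge0,\qquad\gamma_j\ge\delta_0,\qquad a_j+\gamma_j\le\ell_j/4. \tag{15}$$

The $i$th derivatives of $\psi$ and $t_j$ are $O(\delta^{4-i})$ and $O(\delta^{-i})$, respectively. As long as the first three derivatives of $H$ are bounded by $2$, a correction therefore has $C^3$ norm $O(\delta_k)$. By induction, the final $H$ differs from $y$ by $O(S\delta_0)$ in the $C^3$ norm.

On $D$, put $h=H$ where $\|H\|\le\omega/3$, and elsewhere put

$$h=H\Big[1-\frac{s(\|H\|/\omega)\,f}{\mu\|H\|^2}\Big]^{1/2}.$$

Then

$$P=\mu\|H\|^2+b(H/\omega)\,f. \tag{16}$$

To verify (A1) for $h$, let $\chi(w)=s(\|w\|)/\|w\|^2\le9$, and write

$$h-H=-\frac f{\mu\omega}\,\Phi\Big(\frac H\omega,\frac f{\mu\omega^2}\Big),\qquad\Phi(w,\zeta)=\frac{\chi(w)\,w}{1+\sqrt{1-\zeta\chi(w)}} .$$

The function $\Phi$ and its first three derivatives are bounded for $|\zeta|\le1/18$. Hence $h-H$ has $C^3$ norm $O(1/(\mu\omega^4))=O(\mu^{-1/5})$ on $D$. For large $\mu$, therefore, $h$ satisfies (A1), and its Jacobian has singular values at least $1/2$.

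By the contraction principle, $H(\cdot,v^*)$ has a zero $y^*=O(S\delta_0)$. Near $x^*=(y^*,v^*)$, we have $h=H$, and every $t_j$ equals $1$ by (15). Thus $h$ does not depend on $v$ there, and the tangent subspace is $\{y=0\}$. It follows that (A2) and (A3) hold with $\lambda^*=0$, provided that $\ell_1$ is small and $\mu$ is large. Since $g(x^*)=0$, we have $x_\mu=x^*$. All of this remains true if some corrections are omitted.

*Step 4: The choices.* Suppose that the method makes at most $N-2$ evaluations. Count its output as one more query, so that there are fewer than $N$ queries. Whenever a direction in $E^{n-m}$ is chosen, it is taken orthogonal to the earlier directions and to the $v$-parts of all queries received so far.

The run is divided into phases $j=1,\dots,S$. At the beginning of phase $j$, choose the direction of $u_j$, and set $a=0$ and $\gamma=\ell_j/(4N)$.

- A query with $u_j\le a+\gamma$ is *passive*. After it, replace $a$ by $a+\gamma$.
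- Any other query is *active*. After it, replace $\gamma$ by $\gamma/N$.

The phase ends with its $T$th active query, and $a_j,\gamma_j$ are the last values of $a,\gamma$. When phase $S$ ends, choose the direction of $u_{S+1}$; all later queries are passive. Upon receiving the $i$th passive query of the run, $i\le Q$, choose the direction of $z_i$.

Since there are fewer than $N$ queries, $a_j+\gamma_j\le\ell_j/4$. Also $\gamma_j\ge\ell_j/(4N^{T+1})\ge\delta_0$ by (12), so (15) holds. A passive query of phase $j$ has $u_j\le a_j$. An active query, received when the values were $a$ and $\gamma$, has

$$u_j>a+N(\gamma/N)\ge a_j+\gamma_j.$$

Therefore $t_j=0$ near each passive query of phase $j$, and $t_j=1$ near each active one. For $i>j$, both kinds of query have $u_i=0$, so $t_i=0$ near them.

Divide the active queries of phase $j$ into $\nu$ consecutive groups of $p$. Group $k$ determines the vectors of correction $(j,k)$. Let $w_i$ be the value, at the $i$th query of the group, of the map $H$ as it stands before this correction. That map is already determined near the query.

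For $i<p$, choose $q_i$ orthogonal to $q_1,\dots,q_{i-1},w_1,\dots,w_i$. Choose $q_p$ orthogonal to $q_1,\dots,q_{p-1},w_1,\dots,w_{p-1}$, with its sign such that $q_p'w_p\le0$. These choices are possible because $2p-2<m$.

When the run ends, choose any remaining directions by the same rule. Complete an unfinished set of vectors $q_i$ orthogonally to the $w_i$ of its group, and omit the corrections that have not been begun.

*Step 5: Consistency.* We show that $P$ and $\nabla P$ at each query depend only on the choices made by the time it is answered.

Consider the $i$th passive query, and suppose that it falls in phase $j$. Near it, $H$ involves only the corrections of completed phases. The terms of index at least $j$ in the last sum of (13) vanish nearby, since $u_j\le\ell_j/4$ and the later coordinates $u_{j+1},\dots,u_{S+1}$ are zero. If $i\le Q$, then $z_i=\dots=z_Q=0$ at the query, so the bracket in (13) and its gradient involve only the directions of $z_1,\dots,z_i$. By (16), the answer is determined. The same is true after phase $S$, when only directions of the $z_i$ can remain to be chosen.

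Now consider the $i$th active query of group $k$. Put $w=w_i$ and $w^+=w-\psi(w)$. If $\|w\|>\delta/3$, then $\|w^+\|\ge\delta/3-2\delta^4\ge\delta/4$. If $\|w\|\le\delta/3$, then $b(w/\delta)=1$, and a telescoping sum gives

$$\sum_{l=1}^p\delta^{3(p-l)}q_l'w^+=q_p'w-\delta^{3p+1}\le-\delta^{3p+1}.$$

Hence $\|w^+\|\ge\delta^{3p+1}/2$. In both cases, $\|w^+\|\ge\delta_{k+1}\ge\omega$. All later corrections therefore vanish near the query, and (16) reduces there to $P=\mu\|H\|^2$.

It remains to examine $\|w^+\|^2$ and its gradient with respect to $w$. The latter is

$$2w^+-2\delta^3b(w/\delta)X'w^+-2\delta^2\big[(\delta q_1+Xw)'w^+\big]\nabla b(w/\delta).$$

If $i=p$, all the vectors $q_l$ have been chosen. If $i<p$, then $w$ is orthogonal to $q_i,\dots,q_p$. Thus $Xw$ and $w^+$ involve only $q_1,\dots,q_i$, and $w^+$ is orthogonal to $q_{i+1},\dots,q_p$. Consequently, $X'w^+$ also involves only $q_1,\dots,q_i$. The answer is again determined.

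*Step 6: Conclusion.* By Step 5, the run we have described is the run of the method on the final problem. There are fewer than $ST+Q$ queries. If fewer than $ST$ are active, the direction of $u_{S+1}$ is chosen after the run, and the output has $u_{S+1}=0$. Otherwise, fewer than $Q$ are passive, and the output has $z_Q=0$. In either case, its distance from $x_\mu$ is at least $2\epsilon$. A successful method therefore needs at least $N-1$ evaluations. ∎

**Corollary 6.1.** In the range of parameters of Theorem 6.1, the least worst-case number of evaluations with which a method can guarantee $\|x-x_\mu\|\le\epsilon$ under (A1)–(A3) is

$$\frac{\log(1/\epsilon)}{\log(1/\rho)}+\Theta\Big(\frac m{\log(m+1)}\,\log\log\mu\;\log\log\frac1\epsilon\Big).$$

The implied constants depend only on $\alpha,\beta,\sigma,M$.

**Proof.** Combine Theorem 6.1 with Theorem 5.1, applied with $\epsilon/C$ in place of $\epsilon$. Here $\mu^{-1}\log(1/\epsilon)\le1$, and the second term of (3) dominates the first when $\mu_1$ is large. ∎

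The bound on the third derivative, which is also assumed in Ref. 1, is needed for the additive form of (10).

**Corollary 6.2.** In Theorem 6.1, omit from (A1) the bound on the third derivative of $f$, and suppose also that $\epsilon\ge\exp(-\frac12\sqrt{\log\mu})$. Then locating the minimizer of $P$ to within $\epsilon$ requires at least $cW\log(1/\epsilon)$ evaluations in the worst case.

**Proof.** Use the same construction with $\ell_j=\ell_1^{\,j}$. The $j$th term of the last sum in (13) involves only $u_j$ and $u_{j+1}$, and its second derivative is $O(\ell_1)$. The first two derivatives of the sum are thus still $O(\ell_1)$. Now $c\log(1/\epsilon)\le S\le\sqrt{\log\mu}$. The relations $N\le C\log\mu$ and (12) remain valid, and $S\delta_0$ remains small. The point $x^*$ is the unique minimizer of $P$ on $D$, being the only feasible minimizer of $f$. The rest of the proof is unchanged. ∎

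## 7. Example

We show that the scheme of Ref. 1 satisfies no bound like (10), so that a modification is necessary. In two variables, take

$$f(u,y)=u^2,\qquad h(u,y)=y-u^2 .$$

Here $x_\mu=x^*=0$, and the Hessian of the Lagrangian equals $2$ on the tangent line. Since $m+1=n$, a cycle of that scheme is a Newton step wherever the Hessian of $P$ is positive-definite.

The quadratic model of $P$ at $(u,y)$ is

$$(u+\Delta u)^2+\mu(h+\Delta y-2u\,\Delta u)^2-2\mu h(\Delta u)^2 .$$

Its Hessian is positive-definite when $h\le0$, and one cycle then gives

$$u^+=u-d,\qquad h^+=-d^2,\qquad\text{where } d=\frac u{1-2\mu h}. \tag{17}$$

Fix an arbitrarily small $a>0$, and let $\mu$ be large. Put $\theta=(a/(2\mu))^{1/3}$ and $N=\lfloor a/(2\theta)\rfloor$. Starting from $u_N=a$ and $d_{N-1}=\theta$, define backward

$$u_k=u_{k+1}+d_k\quad(0\le k\le N-1),\qquad d_k=\Big(\frac{u_{k+2}}{2\mu d_{k+1}}\Big)^{1/2}\quad(0\le k\le N-2).$$

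If $u_{k+2}\in[a,2a]$ and $d_{k+1}\in[\theta/2,2\theta]$, then $d_k^2\in[\theta^2/2,4\theta^2]$. Since $2\theta N\le a$, induction shows that $d_k\in[\theta/2,2\theta]$ and $u_k\in[a,2a]$ for all $k$.

The recursion says that $d_k(1+2\mu d_{k-1}^2)=u_k$ for $1\le k\le N-1$. By (17), the points $(u_k,\ u_k^2-d_{k-1}^2)$, $k=1,\dots,N$, are therefore consecutive iterates. They begin within $2a+4a^2$ of the solution, yet all

$$N=\lfloor(\mu a^2/4)^{1/3}\rfloor$$

of them are at distance at least $a$ from it. From the same starting point, scheme (9) attains any fixed accuracy with $O(\log\log\mu)$ gradient evaluations.
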